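# Second-Order Optimal Regret for Graphical Bandits with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic graphical bandit, each pull also reveals the rewards of the neighboring arms. For rewards with a bounded raw moment of order $1+\epsilon$, Gou, Yi and Zhang (2023) bounded the regret by $\log T$ times a sum over the $\alpha$ smallest gaps, where $\alpha$ is the independence number, and left lower bounds open. We determine the optimal instance-wise regret up to an additive $O(\log\log T)$. It equals
$$c^\star\log T+\omega^\star\sqrt{\log T},$$
where $c^\star$ is the value of a covering program and $\omega^\star$ is a Gaussian width of its set of optimal dual solutions. Our algorithm attains this expansion on every undirected graph and also improves the earlier finite-time bound. The matching lower bound holds for every policy whose regret is polynomial in $\log T$ and the inverse minimum gap. The square-root term vanishes without side observations and appears to be new even for bounded rewards.

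## 1 INTRODUCTION

In the multi-armed bandit problem, a player must gather enough evidence against each inferior arm while pulling it as rarely as possible. Lai and Robbins [1985] showed that the price is regret of order $\log T$, and identified the constant. In graphical bandits [Mannor and Shamir, 2011, Caron et al., 2012], one pull supplies evidence about a whole neighborhood, so this price can be shared.

Gou et al. [2023] studied graphical bandits with heavy tails. When $\mathbb E|X|^{1+\epsilon}\le v$ and $T\ge K$, their Theorem 4 bounds the regret of the elimination algorithm RAAE by
$$O\Big(\sum_{i\in V^{(\alpha)}}(v/\Delta_i)^{1/\epsilon}\log T+\Delta_{\max}\log T\Big),\tag{1}$$
where $V^{(\alpha)}$ holds the $\alpha$ suboptimal arms with the smallest gaps, or all of them if there are fewer. They asked for a lower bound.

We find the best regret compatible with any guarantee of this kind, to second order. The number of observations needed to reject an arm is random, with fluctuations of order $\sqrt{\log T}$. Without edges, the cost is linear in these numbers and the fluctuations average out. With edges, one exploratory arm may serve several tests and must be pulled until the slowest one ends. The fluctuations then have a positive expected cost, which we compute exactly.

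Our contributions are as follows (see Table 1).

- **A better finite-time bound.** The coefficient of $\log T$ in (1) is replaced by a covering value $\Gamma$, which can be smaller by a factor of order $K$, or zero (Theorem 1).
- **A two-term upper bound.** A second algorithm keeps that guarantee and has regret at most $c^\star\log T+\omega^\star\sqrt{\log T}+O(\log\log T)$ (Theorem 2). Several arms may be optimal, and the covering program may be degenerate.
- **A matching lower bound.** Neither $c^\star$ nor $\omega^\star$ can be reduced (Theorem 3).

**Table 1:** Instance-wise guarantees.

| Work | Rewards | Graph | Coefficient of $\log T$ | Coefficient of $\sqrt{\log T}$ |
|---|---|---|---|---|
| Agrawal et al. [2021] | heavy-tailed | no edges | exact | not determined |
| Marinov et al. [2022] | sub-Gaussian | any | Gaussian optimum, up to a constant | not determined |
| Gou et al. [2023] | heavy-tailed | any | upper bound (1) | not determined |
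| Theorems 2 and 3 | heavy-tailed or bounded | any | exact | exact |

## 2 PRELIMINARIES AND RELATED WORK

### 2.1 PROBLEM SETUP AND DEFINITIONS

The arms $V=\{1,\dots,K\}$, $K\ge2$, are the vertices of a known undirected graph. Pulling $j$ reveals the rewards of $N(j)$, which consists of $j$ and its neighbors. The horizon $T\ge\max\{K,3\}$ is known. For known $\epsilon\in(0,1]$, put
$$p=1+\epsilon,\qquad q=(1+\epsilon)/\epsilon\ge2,\qquad L=\log T .$$

Rewards are independent across arms and rounds. The law $\nu_i$ of arm $i$ lies in the class $\mathcal P$ of laws on $J=\mathbb R$ with $\mathbb E|X|^p\le v$, where $v$ is known. After dividing rewards by $v^{1/p}$, **we assume $v=1$**. All statements and proofs also hold for $J=[0,1]$, the classical bounded model.

Let $\mu_i$ be the mean of $\nu_i$, $\mu^\star=\max_i\mu_i$, and $\Delta_i=\mu^\star-\mu_i\le2$. The set $V^-$ of suboptimal arms is assumed nonempty, and $\Delta_{\min}$ is its smallest gap. If arm $j$ is pulled $T_j$ times, the regret is $R_T=\sum_j\Delta_jT_j$. Write
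$$H=\sum_{i\in V^{(\alpha)}}\Delta_i^{1-q}.$$
Then $H\ge\Delta_j^{1-q}\ge2^{1-q}$ for all $j\in V^-$, and (1) has order $H\log T$.

Below, $C$ denotes an absolute constant that may change between occurrences. In our results, $O(\cdot)$ refers to $T\to\infty$ with the graph, $\epsilon$, the instance and the policy fixed.

**Definition 1.** *For prices $u\in\mathbb R_+^V$ and demands $b=(b_i)_{i\in B}$ on a set $B\subseteq V$, the covering program $\mathrm{LP}(u,b)$ is*
$$\min\Big\{\langle u,x\rangle:\ x\in\mathbb R_+^V,\ \sum_{j\in N(i)}x_j\ge b_i\ \ \forall i\in B\Big\}.$$
*For $b\in\mathbb R^{V^-}$, let $\Phi(b)$ be the value of $\mathrm{LP}(\Delta,b)$.*

By duality,
$$\Phi(b)=\max_{y\in Y}\langle y,b\rangle,\qquad Y=\Big\{y\in\mathbb R_+^{V^-}:\sum_{i\in N(j)\cap V^-}y_i\le\Delta_j\ \ \forall j\in V\Big\}.\tag{2}$$
The set $Y$ is a polytope, so $\Phi$ is nonnegative, monotone, positively homogeneous and Lipschitz.

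**Definition 2.** *A policy is regular if there is $\kappa>0$, possibly depending on the graph and $\epsilon$, such that $\mathbb E[R_T]\le\kappa(\log T/\Delta_{\min})^\kappa$ for all instances and all $T\ge\kappa$.*

Every policy that satisfies (1) is regular.

### 2.2 STOCHASTIC GRAPHICAL BANDITS

Elimination along independent sets is due to Cohen et al. [2016], and exploration by a linear program to Buccapatnam et al. [2014]. For Gaussian rewards, Wu et al. [2015] derived the covering program that governs the coefficient of $\log T$, in the spirit of Graves and Lai [1997]. Marinov et al. [2022] attain it up to a constant factor with explicit additive terms, and show that an additive term is unavoidable. Theorem 1 is a heavy-tailed bound of that type. These works do not determine the second-order term.

Our algorithms follow the estimate, test and fall back scheme of Lattimore and Szepesvári [2017] and Dong and Ma [2023]. Re-solving a linear program and acting on a large coordinate is an idea from online allocation [Vera and Banerjee, 2021]. Expected maxima of Gaussians appear in the sample size of multihypothesis sequential tests [Dragalin et al., 2000], where there is no choice of what to observe.

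### 2.3 STOCHASTIC HEAVY-TAILED BANDITS

Without edges, Bubeck et al. [2013] obtained logarithmic regret, and Agrawal et al. [2021] obtained the exact leading constant. We use the test statistic of the latter. For bounded rewards and no edges, the next term is known to lie at the scale $\log\log T$ [Honda and Takemura, 2015, Garivier et al., 2019]. That lower bound uses a uniformity condition similar to Definition 2.

For the complete graph with a unique best arm, Shibukawa and Ito [2026] obtain heavy-tailed regret independent of $T$. There $c^\star=\omega^\star=0$, and their bound is sharper than our remainder.

## 3 MAIN RESULTS

We first give an algorithm with an improved finite-time bound. We then use it as the fallback of a second-order optimal algorithm, and finally state the lower bound. Proofs are in the supplementary material.

### 3.1 ROBUST SCREENING AND VERIFICATION

Let $\beta(a)=\lceil(256/a)^q\rceil$. An *$(a,k)$-estimate* of an arm is the lower median of $k$ averages, each of $\beta(a)$ fresh observations. It is *accurate* if it lies within $a$ of the mean. The following median-of-means bound is standard.

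**Proposition 1.** *An $(a,k)$-estimate is accurate with probability at least $1-4^{-k}$. The same holds with longer blocks.*

For $P\ge\max\{16,K\}$, the routine $\mathrm{Screen}(A,P)$ runs an RAAE-style elimination at low confidence on a copy of $A$. With $k=\lceil(2q+7)\log P\rceil$, it performs the following steps for $r=1,\dots,\lceil\log_2(8P)\rceil$.

1. Pull each member of a maximal independent set of the remaining arms $k\beta(2^{-r})$ times.
2. Form a $(2^{-r},k)$-estimate of every remaining arm.
3. *Drop* each arm whose estimate is more than $4\cdot2^{-r}$ below the largest, and give it the price $u_i=12\cdot2^{-r}$.

Arms never dropped are *survivors* and have price $0$. Dropping is tentative: an arm is deleted only after a high-confidence check, whose observations are bought through the covering program. Put $P_m=(2KL)^{2^m}$ for $m\ge0$.

**Algorithm 1: RSV$(A)$.** For epochs $m=1,2,\dots$, until the horizon:

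1. Run $\mathrm{Screen}(A,P_m)$. If no arm is dropped, go to the next epoch.
2. Run $\mathrm{Screen}(V,P_{m+1})$ to obtain prices $u$ and a survivor $i_0$. Let $B=\{i\in A:u_i\ge1/P_m\}$. Put $a_i=u_i/48$ on $B$, $a_{i_0}=1/(48P_m)$, and $b_i=\lceil3L\rceil\beta(a_i)$ on $B\cup\{i_0\}$.
3. Take an integer feasible point $x$ of $\mathrm{LP}(u,b)$ with cost at most four times the optimum and $\|x\|_\infty\le\|b\|_\infty$. Pull each arm $j$ exactly $x_j$ times.
4. From these pulls, form $(a_i,\lceil3L\rceil)$-estimates $\hat\mu_i$ on $B\cup\{i_0\}$. Delete from $A$ every $i\in B$ with $\hat\mu_i+a_i<\hat\mu_{i_0}-a_{i_0}$. If $A$ becomes empty, play arbitrarily.

**Theorem 1.** *Let $\Gamma=\Phi\big((\Delta_i^{-q})_{i\in V^-}\big)$. If $A$ contains an optimal arm, for instance if $A=V$, then RSV$(A)$ satisfies*
$$\mathbb E[R_T]\le C^q\Big(\Gamma\log T+H\log\frac{2K\log T}{\Delta_{\min}}\Big).\tag{3}$$
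*If moreover every arm of $A$ is optimal, then $\mathbb E[R_T]\le C^q$.*

**Remark.** Bound (3) implies (1). Build an independent set greedily from $V^-$ in increasing order of gaps, and put $x_j=\Delta_j^{-q}$ on it. This point is feasible, so $\Gamma\le H$. If $\Delta_{\min}\ge1/T$, the second logarithm in (3) is at most $4\log T$. Otherwise $R_T\le2T\le2H$.

### 3.2 SEQUENTIAL TESTING WITH RE-SOLVING

Exact constants require more than estimates of the means. For $\theta<1$, let $\mathcal G_\theta$ be the set of functions
$$h(x)=1+\lambda_1(\theta-x)+\lambda_2(|x|^p-1),\qquad\lambda_1,\lambda_2\ge0,$$
that are nonnegative on $J$. Each has expectation at most one under every law in $\mathcal P$ with mean at least $\theta$.

The next two propositions are essentially known [Agrawal et al., 2020, 2021; see also Larsson et al., 2025]. We prove them in the form we need.

**Proposition 2.** *Let $\nu\in\mathcal P$ have mean $\mu<\theta<1$, and let $d=\sup_{h\in\mathcal G_\theta}\mathbb E_\nu\log h$.*

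1. *The supremum is attained by a function $g$ that is positive and unique $\nu$-almost surely. Moreover $\mathbb E_\nu[h/g]\le1$ for all $h\in\mathcal G_\theta$.*
2. *Some $\zeta\in\mathcal P$ has mean at least $\theta$ and dominates the measure $g^{-1}\,\mathrm d\nu$.*
3. *$d=\min\{\mathrm{KL}(\nu,\nu'):\nu'\in\mathcal P\text{ has mean at least }\theta\}\ge((\theta-\mu)/2)^q$.*

**Proposition 3.** *Let $X_1,X_2,\dots$ be i.i.d. Suppose $f(X_1)>0$ almost surely and $\mathbb E[h(X_1)/f(X_1)]\le1$ for all $h\in\mathcal G_\theta$. With probability at least $1-\delta$, for all $n$,*
$$\max_{h\in\mathcal G_\theta}\sum_{t\le n}\log\frac{h(X_t)}{f(X_t)}<\log\frac{e(n+1)^2}{\delta}.$$

Suppose $\mu^\star<1$, which excludes only an optimal arm that is identically $1$. For $i\in V^-$, let $g_i,\zeta_i$ be given by Proposition 2 for $\nu_i$ and $\theta=\mu^\star$, and put
$$d_i=\mathbb E_{\nu_i}\log g_i>0,\qquad s_i^2=\operatorname{Var}_{\nu_i}(\log g_i).$$
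Both $g_i$ and $1/g_i$ are integrable. Hence $\log g_i$ has exponential tails, even if the reward has infinite variance. Define
$$c^\star=\max_{y\in Y}\sum_{i\in V^-}\frac{y_i}{d_i},\qquad \omega^\star=\mathbb E\max_{y\in Y^\star}\sum_{i\in V^-}\frac{y_is_i}{d_i^{3/2}}Z_i,\tag{4}$$
where $Y^\star$ is the set of maximizers for $c^\star$ and the $Z_i$ are independent standard normals.

Our second algorithm repeatedly predicts how many more observations each test needs, and re-solves the covering program with those demands.

**Algorithm 2: STR.**

*Stage 1.* Run $\mathrm{Screen}(V,P_1)$. Let $k$ be its number of blocks, $u$ its prices and $B$ its dropped arms. Pull one survivor to form a $(1/(4L),\lceil L\rceil)$-estimate $\hat\mu$. Set
$$\theta=\min\{\hat\mu,1\}-\tfrac1{4L},\qquad\bar L=\log\big(e(L^2+1)^2T\big),$$
and let $D$ be the value of $\mathrm{LP}\big(u,((12/u_i)^q)_{i\in B}\big)$.

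*Stage 2.* Let $X_{i,1},X_{i,2},\dots$ be the observations of arm $i$ in this stage, and $n_i$ their current number. Define the *evidence*
$$W_i(n)=\max_{h\in\mathcal G_\theta}\sum_{t\le n}\log h(X_{i,t}).$$
An arm of $B$ is *pending* until it is rejected. Repeat the steps below until no arm is pending, or $\lfloor L^2\rfloor$ rounds have passed, or the total price of this stage's pulls exceeds $13DL$.

1. For $j\in B$ with $n_j\ge k$, set $\hat\Delta_j=(\theta-\hat\mu_j)_+$, where $\hat\mu_j$ is the lower median of $k$ block averages of length $\lfloor n_j/k\rfloor$. For all other arms set $\hat\Delta_j=u_j$.
2. Set $\hat b_i=n_i(\bar L-W_i(n_i))/\max\{W_i(n_i),1\}$ for pending arms, and $\hat b_i=0$ for rejected arms. Let $\hat x$ solve $\mathrm{LP}(\hat\Delta,\hat b)$.
3. Choose as *target* a pending arm $i$ with the least evidence. Pull an arm $j\in N(i)$ with the largest $\hat x_j$.
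4. Permanently reject every pending arm with $W_i(n_i)\ge\bar L$.

*Stage 3.* Run RSV on the set of unrejected arms of $V$ for the remaining rounds.

**Theorem 2.** *STR satisfies (3) on every instance, and is therefore regular. If $\mu^\star<1$, it also satisfies*
$$\mathbb E[R_T]\le c^\star\log T+\omega^\star\sqrt{\log T}+O(\log\log T).$$

**Remark.** By Proposition 2, $c^\star\le2^q\Gamma\le2^qH$. The proof shows that, with high probability, Stage 2 pays only $O(\log\log T)$ more than a planner who knows in advance how many observations every test will need.

### 3.3 LOWER BOUND

**Theorem 3.** *On every instance with $\mu^\star<1$, every regular policy satisfies*
$$\mathbb E[R_T]\ge c^\star\log T+\omega^\star\sqrt{\log T}-O(\log\log T).$$
*If a policy merely has regret $o(T^a)$ on each instance for every $a>0$, then $\liminf_T\mathbb E[R_T]/\log T\ge c^\star$.*

**Remark.** We have $\omega^\star>0$ exactly when two points of $Y^\star$ differ in a coordinate with $s_i>0$. Otherwise the optimal regret is $c^\star\log T+O(\log\log T)$. Without edges, $Y$ is a box and $Y^\star$ is a single point, so ordinary bandits over $\mathcal P$ have no square-root term.

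## 4 AN EXAMPLE

Take an isolated optimal arm with $\mu^\star<1$, together with a star on $m\ge2$ suboptimal arms. Give the star's arms a common law with gap $\Delta$ and at least three support points, such as a Pareto law. Their common function $g$ takes each value at most twice, so $s>0$.

Here $H=m\Delta^{-1/\epsilon}$ and $Y=\{y\ge0:\sum_iy_i\le\Delta\}$. Thus $\Gamma=\Delta^{-1/\epsilon}$, and (3) improves the coefficient of $\log T$ in (1) by a factor of order $m$. The optimal regret is
$$\frac\Delta d\log T+\frac{\Delta s}{d^{3/2}}\,\mathbb E\Big[\max_{i\le m}Z_i\Big]\sqrt{\log T}+O(\log\log T).$$
The size of the star does not affect the first term. It enters the second through $\mathbb E\max_iZ_i\sim\sqrt{2\log m}$.

## 5 CONCLUSION AND FUTURE WORK

Under a raw moment bound, we have determined the instance-wise regret of graphical bandits up to $O(\log\log T)$, with an algorithm that also improves (1) in finite time. The constant in the remainder depends on the instance and may be large. Bounded central moments are not covered, because that class is not convex and Proposition 2 does not apply to it. Dependence between arms within a round also remains open.

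## References

- S. Agrawal, S. Juneja, P. Glynn. Optimal δ-correct best-arm selection for heavy-tailed distributions. ALT, 2020.
- S. Agrawal, S. Juneja, W. Koolen. Regret minimization in heavy-tailed bandits. COLT, 2021.
- A. Blum, A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- S. Buccapatnam, A. Eryilmaz, N. Shroff. Stochastic bandits with side observations on networks. SIGMETRICS, 2014.
- S. Caron, B. Kveton, M. Lelarge, S. Bhagat. Leveraging side observations in stochastic bandits. UAI, 2012.
- A. Cohen, T. Hazan, T. Koren. Online learning with feedback graphs without the graphs. ICML, 2016.
- K. Dong, T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. ICLR, 2023.
- V. Dragalin, A. Tartakovsky, V. Veeravalli. Multihypothesis sequential probability ratio tests, Part II. *IEEE Trans. Inf. Theory*, 2000.
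- A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.
- Y. Gou, J. Yi, L. Zhang. Stochastic graphical bandits with heavy-tailed rewards. UAI, 2023.
- T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- J. Honda, A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 2015.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- M. Larsson, A. Ramdas, J. Ruf. The numeraire e-variable and reverse information projection. *Ann. Statist.*, 2025.
- T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
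- S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. NeurIPS, 2011.
- T. Marinov, M. Mohri, J. Zimmert. Stochastic online learning with feedback graphs: finite-time and asymptotic optimality. arXiv:2206.10022, 2022.
- Y. Shibukawa, S. Ito. Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904, 2026.
- A. Vera, S. Banerjee. The Bayesian prophet: a low-regret framework for online decision making. *Management Science*, 2021.
- B. von Bahr, C.-G. Esseen. Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2. *Ann. Math. Statist.*, 1965.
- Y. Wu, A. György, C. Szepesvári. Online learning with Gaussian payoffs and side observations. NeurIPS, 2015.

## SUPPLEMENTARY MATERIAL

### A.1 TECHNICAL LEMMAS

**Proof of Proposition 1.** Independent centered variables satisfy $\mathbb E|\sum_t\xi_t|^p\le2\sum_t\mathbb E|\xi_t|^p$ for $1\le p\le2$ [von Bahr and Esseen, 1965]. Our central moments are at most $2^p$, so an average of $n$ observations has expected error at most $4n^{-1/q}$. For $n\ge\beta(a)$, it errs by more than $a$ with probability at most $1/64$. At least half of the $k$ blocks do so with probability at most $2^k64^{-k/2}=4^{-k}$. ∎

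Let $\Lambda\subset\mathbb R^2$ be the parameter set of $\mathcal G_\theta$. It is closed and convex. Evaluating $h$ at a point of $(\max\{\theta,0\},1)$ shows that it is bounded. It has nonempty interior, since it contains all points with $\lambda_2$ near $1/2$ and $\lambda_1\ge0$ small.

**Proof of Proposition 2.** (1) The functions in $\mathcal G_\theta$ are bounded by a common multiple of $1+|x|^p$. By Fatou's lemma, $\mathbb E_\nu\log h$ is upper semicontinuous on $\Lambda$, so a maximizer $g$ exists. Since $1\in\mathcal G_\theta$, we have $d\ge0$, and $g>0$ almost surely. Uniqueness follows from strict concavity of the logarithm.

For $t\in(0,1/2]$, optimality gives $\mathbb E_\nu[t^{-1}\log(1+t(h/g-1))]\le0$. The integrand is at least $-2$. Fatou's lemma as $t\downarrow0$ gives $\mathbb E_\nu[h/g]\le1$.

(2) Let $\mathrm d\varrho=g^{-1}\mathrm d\nu$. Taking $h=1$ and $h=|x|^p$ in part 1 shows that $\varrho$ has mass $1-t$ for some $t\ge0$, and a finite $p$-th moment. Put
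$$w=\Big(\int(\theta-x)\,\mathrm d\varrho,\ \int(|x|^p-1)\,\mathrm d\varrho\Big).$$
Part 1 says that $\langle\lambda,w\rangle\le t$ for all $\lambda\in\Lambda$. The set
$$\mathcal C=\{w':\ w'_1\le x-\theta\text{ and }w'_2\le1-|x|^p\text{ for some }x\in J\}$$
is closed and convex, contains $0$, and has polar $\Lambda$. By the bipolar theorem it is the polar of $\Lambda$.

If $t>0$, then $w/t\in\mathcal C$, and $\zeta=\varrho+t\delta_x$ works for a corresponding $x$. If $t=0$, every positive multiple of $w$ lies in $\mathcal C$. This forces $w_2\le0$ and, since $p>1$, also $w_1\le0$. Then $\zeta=\varrho$ works.

(3) Every admissible $\nu'$ has $\mathbb E_{\nu'}g\le1$, so $\mathrm{KL}(\nu,\nu')\ge d$ by Jensen's inequality. Equality holds for $\zeta$, since $\mathrm d\nu/\mathrm d\zeta\le g$.

Let $\pi=\nu+\zeta$ and $f=\mathrm d(\zeta-\nu)/\mathrm d\pi\in[-1,1]$. Then $\int f^2\mathrm d\pi\le2\int(\sqrt{\mathrm d\zeta}-\sqrt{\mathrm d\nu})^2\le2d$. By Hölder's inequality and $q\ge2$,
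$$\theta-\mu\le\int|xf|\,\mathrm d\pi\le2^{1/p}(2d)^{1/q}=2d^{1/q}.\qquad∎$$

**Proof of Proposition 3.** We use the volume argument of Blum and Kalai [1999]. The uniform average of $\prod_{t\le n}h(X_t)/f(X_t)$ over $\Lambda$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$.

Let $\lambda^*$ maximize the product. The set $\frac n{n+1}\lambda^*+\frac1{n+1}\Lambda$ has relative area $(n+1)^{-2}$. On it, the product is at least $(n/(n+1))^n\ge1/e$ times its maximum. ∎

Call a screening *accurate* if all its estimates are.

**Lemma 1.** *$\mathrm{Screen}(A,P)$ lasts at most $C^qP^{q+2}$ rounds and is accurate with probability at least $1-P^{-2q-5}$. If it is accurate and $A$ contains an optimal arm, then:*

- *dropped arms satisfy $\Delta_i\le u_i\le6\Delta_i$;*
- *survivors satisfy $\Delta_i<1/P$;*
- *its regret is at most $C^qH\log P$.*

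**Proof.** The length is at most $C^qKkP^q$. There are at most $P^2$ estimates, so Proposition 1 gives the probability bound.

Suppose all estimates are accurate. An arm dropped in phase $r$ has gap above $2\cdot2^{-r}$, so optimal arms remain. An arm kept in phase $r$ has gap at most $6\cdot2^{-r}$. Hence all arms present in phase $r$ have gap at most $12\cdot2^{-r}$, which also holds for $r=1$. This proves the first two claims.

The suboptimal arms pulled in phase $r$ are independent, so they number at most $|\{i\in V^{(\alpha)}:\Delta_i\le12\cdot2^{-r}\}|$. Each costs at most $C^qk2^{r(q-1)}$. Summing the geometric series for each $i\in V^{(\alpha)}$ gives $C^qkH$. ∎

**Lemma 2.** *There are $\eta_0,M>0$, depending only on the graph and $\Delta$, with the following property. Let $b,\hat b\in\mathbb R^{V^-}$ and $\|\hat\Delta-\Delta\|_\infty\le\eta_0$, and let $\hat x$ solve $\mathrm{LP}(\hat\Delta,\hat b)$. Then some solution $x$ of $\mathrm{LP}(\Delta,b)$ has $\|x-\hat x\|_\infty\le M\|b-\hat b\|_\infty$.*

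**Proof.** A feasible point is optimal for a price vector exactly when that vector lies in the cone generated by the normals of its active constraints. These cones are closed and belong to a finite family independent of the demands. Take $\eta_0$ smaller than the distance from $\Delta$ to each cone of the family that does not contain it. Then $\hat x$ also solves $\mathrm{LP}(\Delta,\hat b)$.

The solutions of $\mathrm{LP}(\Delta,b)$ are defined by its constraints together with $\langle\Delta,x\rangle\le\Phi(b)$. Since $\Phi$ is Lipschitz, $\hat x$ violates each of these by at most a constant times $\|b-\hat b\|_\infty$. Hoffman [1952] bounds the distance to a nonempty polyhedron by the largest violation times a constant depending only on the constraint matrix. This gives the claim. ∎

For $\mu^\star<1$ and independent streams $X_{i,1},X_{i,2},\dots\sim\nu_i$, $i\in V^-$, put
$$S_i(n)=\sum_{t\le n}\log g_i(X_{i,t}),\qquad\tau_i(z)=\min\{n:S_i(n)\ge z\}.$$

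**Lemma 3.** *As $z\to\infty$, we have $\mathbb E(\tau_i(z)-2z/d_i)_+=O(\log z)$ and*
$$\mathbb E\,\Phi(\tau(z))=c^\star z+\omega^\star\sqrt z+O(\log z).$$

**Proof.** Fix an arm and drop its index. We claim that $\tau=\tau(z)$ can be coupled with a normal variable of mean $z/d$ and variance $zs^2/d^3$ at expected distance $O(\log z)$. If $s=0$, then $\tau=\lceil z/d\rceil$ and the claim is clear. Otherwise, let $F$ be the distribution function of that normal variable. Under the quantile coupling, the expected distance is $\int|\Pr(\tau\le t)-F(t)|\,\mathrm dt$.

Consider the window $|t-z/d|\le\sqrt z\log z$. The increments have exponential tails, so Bernstein's maximal inequality applies. To the left of the window, for some $c>0$,
$$\Pr(\tau\le t)\le\Pr\Big(\max_{n\le z/d}(S(n)-nd)\ge d\sqrt z\log z\Big)\le e^{-c\log^2z},$$
and this probability vanishes for $t<0$. To the right, $\Pr(\tau>n)\le\Pr(S(n)<z)\le e^{-c(nd-z)^2/n}$. Together with the Gaussian tails, the integral outside the window is $o(1)$.

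Inside the window, let $n=\lfloor t\rfloor$. Since $e^{-S(n)}$ is a supermartingale, the walk ever falls by $\log z$ from its value at time $\tau$ with probability at most $1/z$. Therefore
$$\Pr(S(n)\ge z)\le\Pr(\tau\le t)\le\Pr(S(n)\ge z-\log z)+1/z.$$
For $z'\in\{z,z-\log z\}$, put $w=(nd-z')/(s\sqrt{z/d})$, and let $\mathsf N$ be the standard normal distribution function. The Berry–Esseen theorem gives
$$\Pr(S(n)\ge z')=\mathsf N\big(w\sqrt{z/(nd)}\big)+O(z^{-1/2}).$$
Here $z/(nd)=1+O((1+|w|)/\sqrt z)$, which tends to $1$ uniformly in the window. Replacing the argument by $w$ thus costs $O(z^{-1/2}(1+w^2)e^{-w^2/8})=O(z^{-1/2})$. Hence
$$F(t)-O(z^{-1/2})\le\Pr(\tau\le t)\le F(t+d^{-1}\log z)+O(z^{-1/2}).$$
Integrating over the window proves the claim, and with it the first assertion.

Now couple the arms independently. As $\Phi$ is Lipschitz,
$$\mathbb E\,\Phi(\tau(z))=\mathbb E\max_{y\in Y}\sum_iy_i\Big(\frac z{d_i}+\frac{\sqrt z\,s_iZ_i}{d_i^{3/2}}\Big)+O(\log z).$$
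The polytope $Y$ has finitely many vertices. So for some $c'>0$, the maximum is attained in $Y^\star$ whenever $\|Z\|_\infty\le c'\sqrt z$. The complementary event contributes $o(1)$, and (4) gives the result. ∎

### A.2 ANALYSIS FOR RSV

**Proof of Theorem 1.**

*Rounding.* The point in step 3 exists. Replace each coordinate of an optimal solution by an independent Poisson variable with twice that mean. Constraint $i$ fails with probability at most $e^{-b_i/4}\le1/(4K)$. The cost exceeds four times the optimum with probability at most $1/2$. So a draw succeeds with probability at least $1/4$, and truncating it at $\|b\|_\infty$ preserves feasibility.

*Failures.* Let the last epoch run to completion, which can only increase the regret. With probability at least $1-1/T$, all of the at most $T^2$ estimates in step 4 are accurate. The complement costs at most $2$, so we work on this event. On it, no optimal arm is deleted.

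Call an epoch accurate if its screenings are. Step 3 lasts at most $K\|b\|_\infty\le C^qP_m^{q+1}$ rounds. By Lemma 1, epoch $m$ lasts at most $C^qP_m^{2q+4}$ rounds and is inaccurate with probability at most $2P_m^{-2q-5}$. Inaccurate epochs therefore cost at most $C^q$ in expectation.

If all arms of $A$ are optimal, an accurate epoch ends after step 1 and costs nothing. This proves the second assertion.

*An accurate epoch.* Let $\Gamma(B)$ be the value of $\Phi$ with demands $\Delta_i^{-q}$ on $B$ and zero elsewhere. We have $u\le6\Delta$, and the demand of $i_0$ can be met at price zero. So in step 3, arms of positive price cost at most $\langle u,x\rangle\le C^qL\Gamma(B)$.

A suboptimal arm of price zero has $\Delta_j<P_m^{-2}$, and hence $\Delta_jP_m^{q+1}\le\Delta_j^{1-q}\le H$. Such arms cost at most $C^qH$ in total. By Lemma 1, the epoch costs at most
$$C^q\big(L\Gamma(B)+H\log P_m\big).\tag{5}$$

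Every $i\in B$ is deleted, since
$$(\hat\mu_{i_0}-a_{i_0})-(\hat\mu_i+a_i)\ge u_i/6-P_m^{-2}-u_i/12>0,$$
where we used $P_m\ge16$. Thus after an accurate epoch $m$, all arms of $A$ have gap below $1/P_m$. This also holds if the epoch ends after step 1.

*Summation.* Consider first the accurate epochs that follow an inaccurate one. By (5), their expected cost is at most
$$\sum_{m\ge2}2P_{m-1}^{-2q-5}C^q(L\Gamma+H\log P_m)\le C^q(L\Gamma+H).$$
An accurate first epoch costs at most $C^q(L\Gamma+H\log P_1)$.

Any other accurate epoch $m$ is free unless $P_{m-1}<1/\Delta_{\min}$. The values $\log P_m$ for these epochs sum to at most $4\log(2/\Delta_{\min})$. In such an epoch,
$$B\subseteq B_m=\{i:1/(6P_m)\le\Delta_i<1/P_{m-1}\}.$$
It remains to show that $\sum_{m\ge2}\Gamma(B_m)\le C^q\Gamma$.

Let $x$ attain $\Gamma$. The demands on $B_m$ lie in $[P_{m-1}^q,(6P_m)^q]$, and $KP_{m-2}^q\le P_{m-1}^q/2$. Therefore
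$$x^{(m)}_j=2\min\{x_j,(6P_m)^q\}\,\mathbb I\{x_j\ge P_{m-2}^q\}$$
meets these demands. For fixed $j$, the last two nonzero terms of $\sum_mx_j^{(m)}$ total at most $4x_j$. Every earlier term has $P_m^q\le x_j$, so those total at most $4\cdot6^qx_j$. This proves the remaining bound, and (3) follows. ∎

### A.3 ANALYSIS FOR STR

**Proof of Theorem 2.**

*Step 1: the finite-time bound.* Stages 1 and 2 last at most $C^qP_1^{q+2}$ rounds. An inaccurate screening therefore adds at most $C^q$ to their expected regret.

Suppose the screening is accurate. It costs at most $C^qH\log P_1$, and $D\le6\cdot12^q\Gamma$. In Stage 2, arms of positive price cost at most $13DL+6$. After the screening, survivors are pulled at most $C^qL^{q+1}$ times in these two stages. A suboptimal survivor has $\Delta_j<L^{-2}$, so $L^{q+1}\Delta_j\le\Delta_j^{1-q}\le H$. The two stages thus cost at most
$$C^q(\Gamma L+H\log P_1).\tag{6}$$

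Whatever the screening does, $\theta\le\mu^\star$ with probability at least $1-1/T$. Given this, Proposition 3 with $f=1$ shows that a fixed optimal arm is rejected with probability at most $1/T$. So Theorem 1 applies to Stage 3 except with probability $2/T$. This proves (3).

If $c^\star=0$, then $Y=\{0\}$ and $\Gamma=\omega^\star=0$, so (3) already gives the expansion. Assume from now on that $c^\star>0$ and that $T$ is large. In particular, the first two stages end before the horizon.

*Step 2: a good event.* With probability $1-O(1/L)$, all estimates of Stage 1 are accurate. Then $B=V^-$, $0\le\mu^\star-\theta\le1/L$, and Stage 1 costs $O(\log L)$. Also $D\ge c^\star$, because $u\ge\Delta$ and $(12/u_i)^q\ge(2/\Delta_i)^q\ge1/d_i$. Condition on such an outcome.

Let $d_-=\min_id_i$ and $d_+=\max_id_i$. Fix $0<\eta\le\min\{1,d_-/8,\eta_0/2\}$, to be reduced in Step 4 depending only on the instance. Let $\ell=A_0\log L$, with $A_0$ large given $\eta$. With probability $1-O(1/L)$, the Stage 2 streams satisfy the following for all $i\in V^-$.

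- (a) $|S_i(n')-S_i(n)-(n'-n)d_i|\le\eta(n'-n)+\ell$ for $0\le n\le n'\le L^2$.
- (b) $|W_i(n)-S_i(n)|\le\ell$ for $n\le2L/d_i$.
- (c) The estimate $\hat\mu_i$ from $n$ observations is within $\eta$ of $\mu_i$ for $\ell\le n\le L^2$.

For (a), choose $t>0$ with $\mathbb Ee^{\pm t(\log g_i-d_i)}\le e^{t\eta}$. Each pair $(n,n')$ fails with probability at most $2e^{-t\ell}$, and a union bound applies. For (c), use Proposition 1, together with $k=O(\log L)$ and $KL^24^{-k}\le1/L$.

For (b), every member of $\mathcal G_\theta$ is dominated by the member of $\mathcal G_{\mu^\star}$ with the same parameters. Propositions 2 and 3, with $f=g_i$ and $\delta=1/L$, give the upper bound on $W_i$. Conversely, if $\lambda_1$ is the first parameter of $g_i$, then $g_i/(1+\lambda_1(\mu^\star-\theta))\in\mathcal G_\theta$. Hence $W_i(n)\ge S_i(n)-n\lambda_1/L$, which gives the lower bound.

Work on this event. For $n\le n'\le2L/d_i$,
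$$|W_i(n')-W_i(n)-(n'-n)d_i|\le\eta(n'-n)+3\ell.\tag{7}$$
Let $\rho_i=\min\{n:W_i(n)\ge\bar L\}$. It depends only on $\theta$ and the stream of arm $i$. By (a) and (b),
$$\rho_i\le\tau_i(\bar L+\ell)\le2L/d_i.\tag{8}$$
At any time, let $b_i=(\rho_i-n_i)_+$ be the true remaining demand. Each round decreases the target's demand by one and increases no demand. In particular, $\Phi(b)$ never increases.

*Step 3: few rounds are early or late.* Call a round *early* if some $i\in V^-$ has $n_i<\ell/\eta$. By (7), that arm is pending and has evidence $O(\ell)$. The target then also has evidence $O(\ell)$, and so, by (7) again, it has $O(\ell)$ observations. Since the target is always observed, there are $O(\ell)$ early rounds.

Call a round *late* if $\|b\|_\infty<\ell/\eta$. There are at most $K\ell/\eta$ late rounds.

*Step 4: every other pull is paid for by the decrease of $\Phi(b)$.* Consider a round that is neither early nor late. By (c), $\|\hat\Delta-\Delta\|_\infty\le\eta+1/L\le\eta_0$.

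For a pending arm, put $\hat d_i=W_i(n_i)/n_i$. By (7), $|\hat d_i-d_i|\le4\eta\le d_i/2$ and $W_i(n_i)\ge1$. Thus $\hat b_i=(\bar L-W_i(n_i))/\hat d_i$. Since $W_i(\rho_i-1)<\bar L\le W_i(\rho_i)$, (7) also gives
$$|\bar L-W_i(n_i)-d_ib_i|\le\eta b_i+4\ell.$$
Hence $|\hat b_i-b_i|\le(5\eta b_i+4\ell)/\hat d_i$. Rejected arms have $\hat b_i=b_i=0$. As $\ell\le\eta\|b\|_\infty$,
$$\|\hat b-b\|_\infty\le(18\eta/d_-)\|b\|_\infty.\tag{9}$$

The target $i$ has the least evidence, so $\hat b_i\ge\|\hat b\|_\infty d_-/(3d_+)$. The pulled arm $j$ has $\hat x_j\ge\hat b_i/K$. Put $\gamma=d_-/(6Kd_+)$, and take $\eta$ so small that $18\eta/d_-\le\min\{1/2,\gamma/(2M)\}$. Then $\hat x_j\ge\gamma\|b\|_\infty$.

By Lemma 2 and (9), some solution $x$ of $\mathrm{LP}(\Delta,b)$ has $x_j\ge\gamma\|b\|_\infty/2\ge1$. Subtracting one from $x_j$ gives a feasible point for the demands $b'$ left after the pull. Therefore
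$$\Delta_j\le\Phi(b)-\Phi(b').$$

*Step 5: conclusion.* By Steps 3 and 4, every initial segment of Stage 2 has regret at most
$$\Phi(\rho)+O(\ell)\le\Phi(\tau(\bar L+\ell))+O(\ell).$$
By (8), this is at most $2c^\star L+O(\ell)$. The total price is then at most $12c^\star L+O(\ell)<13DL$. The number of rounds is at most $\sum_i\rho_i=O(L)$, which is below $\lfloor L^2\rfloor$. So Stage 2 ends with all suboptimal arms rejected, and Stage 3 has expected regret $O(1)$ by Theorem 1.

The good event fails with probability $O(1/L)$. By Step 1, including (6), and Theorem 1, these outcomes contribute $O(1)$. Consequently
$$\mathbb E[R_T]\le\mathbb E\,\Phi(\tau(\bar L+\ell))+O(\log L).$$
Since $\bar L+\ell=L+O(\log L)$, Lemma 3 completes the proof. ∎

### A.4 ANALYSIS FOR THE LOWER BOUND

**Proof of Theorem 3.** Let the $n$-th observation of each arm be the $n$-th entry of its stream. Let $O_i=\sum_{j\in N(i)}T_j$ be the total number of observations of $i$. By the definition of $\Phi$, we have $R_T\ge\Phi((O_i)_{i\in V^-})$ on every sample path.

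For $z\le L$ with $z\to\infty$, put
$$N_i=2z/d_i,\qquad\mathcal E_i=\big\{O_i<\min\{N_i,\tau_i(z)\}\big\}.$$
Outside $\bigcup_i\mathcal E_i$, the regret is at least $\Phi$ of the vector $(\min\{N_i,\tau_i(z)\})_i$. This value is always at most $2c^\star z$. Both parts of Lemma 3 now give
$$\mathbb E[R_T]\ge c^\star z+\omega^\star\sqrt z-O(\log z)-2c^\star z\sum_{i\in V^-}\Pr(\mathcal E_i).\tag{10}$$

Fix $i\in V^-$ and $t\in(0,1)$. Replace $\nu_i$ by
$$\nu_i'=(1-t)\zeta_i+t\delta_1\in\mathcal P,$$
and use primes for this instance. In it, every arm other than $i$ has gap at least $t(1-\mu^\star)$. On $\mathcal E_i$, arm $i$ is pulled fewer than $N_i\le T/2$ times for large $T$. Thus
$$\Pr{}'(\mathcal E_i)\le\frac{2\,\mathbb E'[R_T]}{Tt(1-\mu^\star)}.$$

The event $\mathcal E_i\cap\{O_i=n\}$ depends on the stream of $i$ only through its first $n$ entries, and it implies $S_i(n)<z$. Also $\mathrm d\nu_i'\ge(1-t)g_i^{-1}\mathrm d\nu_i$ by Proposition 2. Changing measure on these $n$ entries and summing over $n$ gives $\Pr'(\mathcal E_i)\ge(1-t)^{N_i}e^{-z}\Pr(\mathcal E_i)$. Therefore
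$$\Pr(\mathcal E_i)\le(1-t)^{-N_i}\,\frac{e^z}{T}\cdot\frac{2\,\mathbb E'[R_T]}{t(1-\mu^\star)}.\tag{11}$$

For a regular policy, take $t=1/L$ and $z=L-(2\kappa+2)\log L$. Then $(1-t)^{-N_i}=O(1)$ and $\mathbb E'[R_T]=O(L^{2\kappa})$. So $\Pr(\mathcal E_i)=O(1/L)$, and (10) proves the first assertion.

For the second assertion, fix $a\in(0,1)$ and take $z=(1-a)L$. Choose a constant $t>0$ with $(1-t)^{-N_i}\le T^{a/2}$. The alternative instance no longer depends on $T$, so (11) tends to zero. By (10), $\liminf_T\mathbb E[R_T]/L\ge(1-a)c^\star$. Letting $a\downarrow0$ completes the proof. ∎
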